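# Competitive Testing of Symmetric Properties: Entropy, Convexity, and the Price of an Unknown Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester is competitive if it needs few more samples than the best tester that knows the alternative up to a relabeling of the symbols. Blanc, Canonne and Waingarten showed that uniformity can be tested with polylogarithmic overhead. They asked whether the same holds for high entropy, and whether it might hold for all convex symmetric properties. We answer the first question positively and the second negatively. Every property defined by the Shannon entropy, or by one Rényi entropy, has a tester that matches an $n$-sample benchmark with $O(n\log^5 n)$ samples, whatever the alphabet size. Some convex symmetric properties, including an $f$-divergence ball around the uniform distribution, require polynomial overhead. Convexity still helps: $\tilde O(n^{6/5})$ samples suffice for every convex symmetric property, while the worst case over all symmetric properties is $\tilde\Theta(n^{4/3})$.

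## 1 Introduction

Distribution testing is usually analyzed in the worst case over all alternatives at a given distance from the null hypothesis. A particular alternative may be far easier to detect, and a worst-case optimal tester need not take advantage of this. Competitive analysis instead compares a single tester, on every alternative, with a tester designed for that alternative. If the null hypothesis does not depend on the names of the symbols, the natural competitor knows the probabilities of the alternative but not which symbol carries which.

Blanc, Canonne and Waingarten [3] proved that a polylogarithmic factor suffices to match this competitor in uniformity testing. In [3, Sec. 1.3] they ask about broader symmetric properties. They single out high entropy, and raise the possibility that every convex symmetric property has a nearly instance-optimal tester. These null hypotheses are composite, and their members assign different probabilities to different symbols. Hence the counts are no longer identically distributed under the null.

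We address three questions: (a) Can high entropy be tested with polylogarithmic overhead? (b) Is convexity enough for such a guarantee? (c) How large can the overhead be for an arbitrary symmetric property? The table gives the number of samples needed to match an $n$-sample competitor, up to constants, for the worst property in each class.

| Class of properties | Lower bound | Upper bound |
|---|---|---|
| Defined by an entropy | – | $n\log^5 n$ |
| Convex and symmetric | $(n/\log n)^{59/56}$ | $n^{6/5}\log^4 n$ |
| Symmetric | $(n/\log n)^{4/3}$ | $n^{4/3}\log^4 n$ |

These results concern sample complexity. We do not claim that our testers are computationally efficient.

**Outline.** Section 2 defines the benchmark and describes the tester. Section 3 states the main results. Section 4 treats distance to uniformity and sequential testing. The appendices contain the proofs.

**Related work.** Competitive testing was introduced for closeness and classification by Acharya et al. [1, 2]. The bounds of [2] for those problems are $\tilde O(n^{3/2})$ and $\tilde\Omega(n^{7/6})$. Our closest predecessor is [3], whose benchmark we adopt. Instance-optimal identity testing [14] is a different notion, in which the sample size depends on the known null distribution. The worst-case complexity of estimating entropy is settled in [11, 13, 15], but those results do not compare a tester with the best one for each alternative.

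Several of our tools come from earlier work. Locating probabilities with one sample and estimating local moments with another follows local moment matching [8]. Covers built from moments appear in [5]. The expansion of a product around its average, and the geometric decay of its terms, are due to Roos [12] and to Han and Niles-Weed [9]; we include a proof of the version we need. Our lower bounds use symbols that can be recognized from their counts, as in [2], together with soft covering [16] and the second moment method [10]. The hardness of testing convex hypotheses about a Gaussian mean, without symmetry, is studied in [4].

**Notation.** We write $\Delta_k$ for the distributions on $[k]$, and $\mathrm{TV}$ for total variation distance. For a vector $\mu$ and a set $U$, let $\mu(U)=\sum_{i\in U}\mu_i$. The Rényi entropy of order $\alpha$ is $H_\alpha$, and $H_1$ is the Shannon entropy. Constants $c,C>0$ may change between occurrences and never depend on $k$ or on the property, except through $\alpha$.

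## 2 Competitive testing

**The benchmark.** A property $\mathcal P\subseteq\Delta_k$ is *symmetric* if it is closed under relabeling. Let $\mathrm{opt}_{\mathcal P}(p)$ be the least sample size at which some test accepts every $q\in\mathcal P$ and rejects every relabeling of $p$, each with probability at least $9/10$. This test may depend on $p$.

Let $N_{\mathcal P}(n)$ be the least sample size at which a single test accepts every $q\in\mathcal P$ and rejects every $p$ with $\mathrm{opt}_{\mathcal P}(p)\le n$, again with probability at least $9/10$. The *overhead* is $N_{\mathcal P}(n)/n$. We assume $n\ge2$.

**Poisson batches.** A *batch* at scale $\nu$ consists of $\mathrm{Poi}(\nu)$ draws from $p$. Its counts are independent Poisson variables with rates $\lambda=\nu p$. A procedure using $t$ batches can be run on $O(t\nu)$ samples, with additional failure probability $1/100$.

For a rate vector $\mu$, let $\mathrm{Prof}(\mu)$ be the law of the *profile*, that is, the multiset of counts. Put $d(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. The Chernoff bound for $N\sim\mathrm{Poi}(a)$ and the Hellinger affinity $e^{-d^2/2}$ give
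$$\mathbb P\big(\pm(\sqrt N-\sqrt a)\ge s\big)\le e^{-s^2},\qquad \mathrm{TV}\big(\mathrm{Prof}(\mu),\mathrm{Prof}(\mu')\big)\le d(\mu,\mu'). \tag{1}$$

In the upper bounds we take $\nu=10n$. By (1), a batch then contains at least $n$ draws with probability at least $0.99$. Applying a random relabeling before the benchmark test preserves its guarantees and makes its acceptance probability a function of the profile. Therefore
$$\mathrm{opt}_{\mathcal P}(p)\le n\quad\Longrightarrow\quad \mathrm{TV}\big(\mathrm{Prof}(\nu p),\mathrm{Prof}(\nu q)\big)>3/4\quad\text{for all }q\in\mathcal P. \tag{2}$$
Our upper bounds use only (2), so they also hold against a competitor that is told both $p$ and $q$ up to relabeling.

**Structure of the tester.** A pilot sample divides the symbols into $O(n^{1/3})$ groups of similar probability. One group holds the rarest symbols, including all unseen ones. On selected groups we learn the whole law of the profile, at a cost of $O(\log^4 n)$ batches per group. On the remaining symbols we estimate only certain sums. We accept if some member of $\mathcal P$ fits these estimates.

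To prove soundness, we splice that member on the selected groups with the true distribution on the rest. A small correction then returns the hybrid to $\mathcal P$, contradicting (2). The number of groups that must be selected depends on the property and governs the overhead.

## 3 Main results

**Entropy.** Our first theorem answers question (a), on taking $\alpha=1$ and $A=[h,\infty)$.

**Theorem 1.** *Fix $\alpha\in(0,\infty)$. For every $k$ and every $A\subseteq\mathbb R$, the property $\mathcal P=\{q\in\Delta_k:H_\alpha(q)\in A\}$ satisfies*
$$N_{\mathcal P}(n)\le C_\alpha\, n\log^5 n .$$

The set $A$ is arbitrary, so the theorem also covers low entropy and equality to a given value. The proof selects $O(\log n)$ groups so that the remaining probabilities are spread out. On those symbols, entropy is close to a nondegenerate linear function. Any error in estimating it can therefore be cancelled by a perturbation that the benchmark cannot detect.

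**Convex properties.** The answer to question (b) is negative, even for a single additive constraint.

**Theorem 2.** *For all sufficiently large $n$, the following hold on alphabets of size at most $n$.*

*(a) There is a symmetric convex polytope $\mathcal P$ with $N_{\mathcal P}(n)\ge c\,(n/\log n)^{59/56}$.*

*(b) There are a convex function $f$ and a number $b$, depending on $n$, such that $\mathcal P=\{q:\sum_i f(q_i)\le b\}$ satisfies $N_{\mathcal P}(n)\ge c\,(n/\log n)^{61/60}$.*

Since $k\le n$, an overhead polylogarithmic in both $n$ and $k$ is also impossible. After rescaling $f$, the property in (b) is an $f$-divergence ball around the uniform distribution.

The construction uses the quartic $6\sigma^2y^2-y^4$. It is convex on $[-\sigma,\sigma]$, and it lies below a convex extension whose slopes are only $O(\sigma^3)$. Convex symmetric constraints can thus control the fourth moments of $D$ narrow clusters of probabilities almost independently. The benchmark knows which clusters to read and adds up their weak signals. Multiplying the sample size by $T$ multiplies the information in each cluster by about $T^4$. In (a), a tester that does not know which clusters to read needs $T^4\gtrsim D$.

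Convexity nevertheless limits the overhead.

**Theorem 3.** *Every convex symmetric property satisfies $N_{\mathcal P}(n)\le Cn^{6/5}\log^4 n$.*

**Arbitrary symmetric properties.** For question (c) we obtain the exact exponent.

**Theorem 4.** *Every symmetric property satisfies $N_{\mathcal P}(n)\le Cn^{4/3}\log^4 n$. For all sufficiently large $n$, some symmetric property on at most $n$ symbols satisfies $N_{\mathcal P}(n)\ge c\,(n/\log n)^{4/3}$.*

## 4 Distance to uniformity and sequential testing

**Tolerant uniformity testing.** The polylogarithmic sample bound of [3] extends from exact uniformity to any condition on the distance from the uniform distribution $u$.

**Proposition 5.** *For every $A\subseteq\mathbb R$, the property $\mathcal P=\{q:\mathrm{TV}(q,u)\in A\}$ satisfies $N_{\mathcal P}(n)\le Cn\log^4 n$.*

**Tracking.** A *tracker* [3] reads samples one at a time and is not given $n$. On a member of $\mathcal P$, its probability of ever rejecting must be at most $\delta\le1/10$. The doubling argument of [3] applies to our testers.

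**Corollary 6.** *Each property in Theorem 1 has a tracker that rejects every $p$ with $n=\max\{3,\mathrm{opt}_{\mathcal P}(p)\}<\infty$ after $O_\alpha\big(n\log^5 n\,\log(\delta^{-1}\log n)\big)$ samples in expectation.*

*Proof.* At stage $j\ge1$, run the tester for benchmark $2^j$ on fresh data, with error reduced to $\delta/(10j^2)$ by majority vote. The errors sum to at most $\delta$. Once $2^j\ge n$, each stage rejects with probability at least $9/10$. The expected cost is thus within a constant factor of the cost of the first such stage. ∎

Conversely, suppose a tracker has expected stopping time at most $t$ whenever $\mathrm{opt}_{\mathcal P}(p)\le n$. Stopping it at time $10t$ shows that $N_{\mathcal P}(n)\le10t$. Our lower bounds therefore apply to tracking as well.

## 5 Conclusion

Entropy can be tested nearly as well as if the alternative were known up to relabeling, and convexity alone does not give this guarantee. The worst-case exponent is $4/3$ for symmetric properties. For convex symmetric properties we have located it in $[59/56,\,6/5]$ but have not determined it. A polynomial-time version of Theorem 1 also remains open.

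## Appendix

### A Covering the profiles of one group

**Lemma 7.** *Let $\nu\ge10$, $u\ge0$, $m\ge1$, $\varepsilon\in(0,1)$ and $w=3/100$. Consider all $\mu\in\mathbb R_+^m$ with $\sqrt{\mu_i}\in[u,u+w]$ and $\sum_i\mu_i\le\nu$. Their laws $\mathrm{Prof}(\mu)$ have an $\varepsilon$-cover in total variation of size at most $\exp(C\log^4(\nu/\varepsilon))$.*

*Proof.* We work in the commutative Banach algebra of complex measures on finite multisets of nonnegative integers. The norm is $\ell_1$, and the product is induced by multiset union. Regard $P_i=\mathrm{Poi}(\mu_i)$ as a measure on one-element multisets, and let $\bar P=m^{-1}\sum_iP_i$. If $e_\ell$ is the $\ell$-th elementary symmetric polynomial in the differences $P_i-\bar P$, then
$$\mathrm{Prof}(\mu)=\prod_iP_i=\sum_{\ell=0}^m\bar P^{\,m-\ell}e_\ell .$$

*Step 1: decay of the terms.* We show that $\|\bar P^{\,m-\ell}e_\ell\|\le2^{-\ell}$ for $\ell\ge1$. Let $f_i=P_i/\bar P-1\in L^2(\bar P)$. These functions are centered and sum to zero. Moreover,
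$$\frac1m\sum_i\|f_i\|_2^2\le\sum_x\max_iP_i(x)-1\le\int_{u^2}^{(u+w)^2}\frac{\mathbb E|\mathrm{Poi}(a)-a|}{2a}\,da\le w .$$
The middle inequality integrates the positive part of the derivative of each Poisson probability.

Let $E_\ell$ be the symmetrization of $\sum_{|S|=\ell}\bigotimes_{i\in S}f_i$. Consider the measure on sequences with density $\binom m\ell^{-1}\sum_{|J|=\ell}E_\ell(x_J)$ relative to $\bar P^{\otimes m}$. Forgetting the order maps it to $\bar P^{\,m-\ell}e_\ell$. The summands are orthogonal, so
$$\|\bar P^{\,m-\ell}e_\ell\|^2\le\binom m\ell^{-1}\|E_\ell\|_2^2 .$$

Let $Z$ be a standard complex Gaussian vector on the span of the $f_i$. Put $\xi_i=\langle f_i,Z\rangle$ and $Q=\sum_i|\xi_i|^2$. Since $\sum_i\xi_i=0$, we have $|\prod_i(1+t\xi_i)|\le e^{|t|^2Q/2}$ for complex $t$. The coefficient of $t^\ell$ in this product is $\langle E_\ell,Z^{\otimes\ell}\rangle$, and Cauchy's estimate bounds its modulus by $(eQ/\ell)^{\ell/2}$.

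Its second moment equals $\ell!\,\|E_\ell\|_2^2$. Minkowski's inequality gives $\mathbb EQ^\ell\le\ell!\,(mw)^\ell$. Hence $\|E_\ell\|_2^2\le(emw/\ell)^\ell$. The claim follows from $\binom m\ell\ge(m/\ell)^\ell$ and $ew\le1/4$.

*Step 2: dependence on moments.* Set $s=\max\{1,u\}$ and $x_i=(\mu_i-u^2)/s$. Then $0\le x_i\le1/2$ and $\sum_ix_i\le\nu$. The function $F(z)=\mathrm{Poi}(u^2+sz)$ is entire, and
$$\|F(z)\|=\exp\big(|u^2+sz|-\mathrm{Re}(u^2+sz)\big)\le e^2\qquad(|z|\le1).$$
For $u\le1$ this follows from the triangle inequality. For $u>1$ it follows from $|a+\zeta|\le a+\mathrm{Re}\,\zeta+|\zeta|^2/(2a)$ with $a=u^2$.

Take a second vector $\mu'$, mark its quantities with primes, and suppose that
$$\Delta:=\sum_{j\ge1}\Big|\sum_ix_i^j-\sum_i(x'_i)^j\Big|\le1 .$$
If $G$ is analytic with norm at most $B$ on the closed unit disc, Cauchy's estimate gives $\|\sum_iG(x_i)-\sum_iG(x_i')\|\le B\Delta$. In particular $\|\bar P-\bar P'\|\le e^2\Delta/m$. Their powers of order at most $m$ therefore differ by at most $e^2\Delta$.

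Let $|t|=1/(20\nu)$ and $E(t)=\prod_i(1+t(P_i-\bar P))=\sum_\ell e_\ell t^\ell$. Since $\|P_i-\mathrm{Poi}(0)\|\le2\mu_i$, we have $\sum_i\|P_i-\bar P\|\le4\nu$ and $\|E(t)\|\le2$.

On the ball of radius $1/2$, the map $X\mapsto\log(1+X)$ is bounded by $1$ and is $2$-Lipschitz. Apply the preceding estimate to $G(z)=\log(1+t(F(z)-\bar P))$, and then replace $\bar P$ by $\bar P'$. The sums of logarithms defining $E(t)$ and $E'(t)$ differ by at most $2\Delta$, so $\|E(t)-E'(t)\|\le C\Delta$. Consequently
$$\|e_\ell\|\le2(20\nu)^\ell,\qquad\|e_\ell-e_\ell'\|\le C(20\nu)^\ell\Delta .$$
Together with Step 1, this gives, for every integer $L\ge1$,
$$\mathrm{TV}\big(\mathrm{Prof}(\mu),\mathrm{Prof}(\mu')\big)\le2^{-L}+C(20\nu)^L\Delta .$$

*Step 3: counting.* Take $L=\lceil\log_2(2/\varepsilon)\rceil$. It suffices to ensure $\Delta\le\Delta_0$, where $\log(1/\Delta_0)=O(\log^2(\nu/\varepsilon))$. Since $\sum_ix_i^j\le\nu2^{1-j}$, the orders above some $M=O(\log^2(\nu/\varepsilon))$ contribute at most $\Delta_0/2$.

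Round the first $M$ power sums down to multiples of $\Delta_0/(2M)$, and keep one vector for each pattern that occurs. There are at most $(1+2M\nu/\Delta_0)^M$ patterns. ∎

### B The tester

**Lemma 8.** *Let $\nu\ge10$ and $h\in(0,1]$. Let $a_i$ be the average count of symbol $i$ over $t=\lceil Ch^{-2}\log(\nu/h)\rceil$ batches. With probability at least $0.99$, we have $|\sqrt{a_i}-\sqrt{\lambda_i}|\le h$ for every $i$.*

*Proof.* Put $s^2=th^2\ge9$. If $t\lambda_i\ge1$, then (1) bounds the failure probability at $i$ by $2t\lambda_ie^{-s^2}$. If $t\lambda_i<1$, failure requires a total count of at least $j=\lceil s^2\rceil$. This has probability at most $(t\lambda_i)^j/j!\le t\lambda_ie^{-s^2}$. Summing over $i$ gives $2t\nu e^{-s^2}\le0.01$. ∎

Fix a constant $\eta\le1/100$ with $1/\eta$ an integer, and an accuracy $h\le\eta$. Unless stated otherwise, $h=\eta=1/100$. Each step below uses fresh batches.

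1. **Group the symbols.** Compute $a$ as in Lemma 8, and define
$$\mathcal K=\{\mu\in\nu\Delta_k:\ |\sqrt{\mu_i}-\sqrt{a_i}|\le h\text{ for all }i\},\qquad I_g=\{i:\ g\eta\le\sqrt{a_i}<(g+1)\eta\}.$$
Reject if $\mathcal K$ is empty. Otherwise there are $O(\nu^{1/3})$ nonempty groups $I_g$, because $\sum_{g\ge1:\,I_g\ne\emptyset}(g-1)^2\eta^2\le\nu$. We call the groups with $g<1/\eta$ *light*. All other symbols have $a_i\ge1$.

2. **Learn the selected groups.** Using only $a$, select a family $\mathcal G$ of nonempty groups. Let $R$ be the set of remaining symbols. Let $W(\mu)$ be the joint law of the profiles of the selected groups. Compute $\hat W$ such that $\mathrm{TV}(\hat W,W(\lambda))\le1/10$ with probability $0.99$ whenever $\lambda\in\mathcal K$.

3. **Check the remainder.** Form checks on the coordinates in $R$, which $\lambda$ passes with probability $0.99$ whenever $\lambda\in\mathcal K$.

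4. **Decide.** A *candidate* is a vector $\mu\in\mathcal K\cap\nu\mathcal P$ that passes the checks and satisfies $\mathrm{TV}(\hat W,W(\mu))\le1/10$. Accept if and only if a candidate exists.

Step 2 needs $O((|\mathcal G|+1)\log^4\nu)$ batches. Indeed, applying Lemma 7 to each group gives a $1/100$-cover of $\{W(\mu):\mu\in\mathcal K\}$ whose size $M$ satisfies $\log M=O(|\mathcal G|\log^4\nu)$. The minimum distance estimate [17], [6, Ch. 6] over this cover has error at most $3/100$ plus twice the largest empirical deviation over $M^2$ fixed events. By Hoeffding's inequality, $O(1+\log M)$ batches suffice.

For a candidate $\mu$, let $\mu^\circ$ equal $\mu$ on the selected groups and $\lambda$ on $R$. A *repair* of $\mu$ is a vector $\mu^*\in\nu\mathcal P$ with $d(\mu^*,\mu^\circ)\le1/2$.

**Lemma 9.** *Suppose that every candidate has a repair whenever Steps 1–3 succeed. Then the tester meets the requirements in the definition of $N_{\mathcal P}(n)$.*

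*Proof.* With probability at least $0.96$, all three steps succeed and the samples suffice for the batches. Work on this event. If $p\in\mathcal P$, then $\lambda$ is a candidate.

Conversely, let $\mu$ be any candidate. Then $\mathrm{TV}(W(\mu),W(\lambda))\le1/5$. The counts in $R$ are independent of the others and have the same law under $\mu^\circ$ and $\lambda$. By (1),
$$\mathrm{TV}\big(\mathrm{Prof}(\mu^*),\mathrm{Prof}(\lambda)\big)\le1/2+1/5<3/4 .$$
Thus (2) gives $\mathrm{opt}_{\mathcal P}(p)>n$. ∎

*Proof of the upper bound in Theorem 4.* Select every group and use no checks. Each candidate is its own repair. The tester uses $O(\nu^{1/3}\log^4\nu)$ batches. ∎

### C Entropy and distance to uniformity

*Proof of Theorem 1.* Constants may depend on $\alpha$. We take $h=\eta$, with $\eta=\eta(\alpha)$ fixed below. Let $\varphi(x)=x\log x$ if $\alpha=1$, and $\varphi(x)=x^\alpha/(\alpha(\alpha-1))$ otherwise. In both cases $\varphi''(x)=x^{\alpha-2}$. For $\mu\in\nu\Delta_k$, the sum $\sum_i\varphi(\mu_i)$ determines $H_\alpha(\mu/\nu)$.

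*Selection.* First select the light groups. Give each remaining symbol the weight $b_i^2$, where $b_i=a_i^{\alpha-1}$. Suppose some interval of length one contains $\sqrt{a_i}$ for symbols carrying more than half of the remaining weight. Then select all groups meeting that interval, and repeat.

Each round selects $O(1/\eta)$ groups and halves the remaining weight. There are at most $2\nu$ symbols outside the light groups, and they satisfy $1\le a_i\le2\nu$. So the remaining weight lies in $[\nu^{-C},\nu^C]$ unless it is zero. It follows that $|\mathcal G|=O(\log\nu)$. If $R$ ends up empty, each candidate is its own repair. Assume from now on that $R\ne\emptyset$, and let sums range over $R$.

*Two coordinates.* Put $M=\sum a_i$, and define $\bar a$ by $\varphi'(\bar a)=M^{-1}\sum a_i\varphi'(a_i)$. Let
$$\ell_i=\varphi'(a_i)-\varphi'(\bar a),\qquad V=\sum a_i\ell_i^2 .$$
At least half of the weight lies on symbols with $|\sqrt{a_i}-\sqrt{\bar a}|>1/2$. For such a symbol, the interval between $a_i$ and $\bar a$ contains a subinterval of $[a_i/4,9a_i/4]$ of length at least $3\sqrt{a_i}/4$. Integrating $\varphi''$ over it gives $a_i\ell_i^2\ge cb_i^2$. Hence
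$$V\ge c\sum b_i^2, \tag{3}$$
where $c$ does not depend on $\eta$.

Write $\mu_i=a_i+\sqrt{a_i}\,z_i$ on $R$. Members of $\mathcal K$ have $\|z\|_\infty\le3\eta$. The vectors $v_1=(\sqrt{a_i/M})_i$ and $v_2=(\ell_i\sqrt{a_i/V})_i$ are orthonormal. The remainder after the linear Taylor term of $\varphi$ at $a_i$ is
$$r_i(z_i)=b_i\sum_{j\ge2}c_j\,a_i^{1-j/2}z_i^j,\qquad c_j=\frac1{j!}\prod_{l=2}^{j-1}(\alpha-l), \tag{4}$$
and $\sup_j|c_j|\le C$. Define
$$\Gamma_1(z)=\langle v_1,z\rangle,\qquad\Gamma_2(z)=\langle v_2,z\rangle+V^{-1/2}\sum r_i(z_i).$$
These two numbers determine both sums of interest:
$$\sum\mu_i=M+\sqrt M\,\Gamma_1,\qquad\sum\varphi(\mu_i)=\sum\varphi(a_i)+\varphi'(\bar a)\sqrt M\,\Gamma_1+\sqrt V\,\Gamma_2. \tag{5}$$
On the cube $\|z\|_\infty\le4\eta$, equations (3) and (4) bound the Euclidean norm of the gradient of $V^{-1/2}\sum r_i$ by $C\eta$. Fix $\eta$ so that this is at most $1/3$.

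*Checks.* From now on $z$ denotes the coordinates of $\lambda$. Averaging $\tau$ batches gives an unbiased estimate of $z$ with independent coordinates, each of variance at most $v=2/\tau$. Take $J$ independent estimates $Z^{(1)},\dots,Z^{(J)}$. Estimate the linear parts of $\Gamma$ with $Z^{(1)}$. In (4), drop the terms with $j>J$ and replace $z_i^j$ by $Z_i^{(1)}\cdots Z_i^{(j)}$.

For $\tau\ge16$, this product has variance at most
$$(z_i^2+v)^j-z_i^{2j}\le jv\,4^{1-j}.$$
The estimate of $r_i$ thus has standard deviation at most $Cb_i\sqrt v$. By independence and (3), each coordinate of the resulting estimate $\hat\Gamma$ has variance at most $Cv$. Its bias is at most $C\sqrt{|R|}\,(3\eta)^J$.

Choose $J=O(\log\nu)$ and a large constant $\tau$. Chebyshev's inequality gives $\|\hat\Gamma-\Gamma(z)\|_\infty\le\eta/6$ with probability $0.99$. The check requires a candidate to satisfy the same inequality.

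*Repair.* Let a candidate $\mu$ have coordinates $z'$. Then $\|\Gamma(z')-\Gamma(z)\|_\infty\le\eta/3$. Set $s=\Gamma_1(z')-\Gamma_1(z)$, and consider $z^*=z+sv_1+tv_2$ for $|t|\le2\eta/3$. These points lie in the cube above and satisfy
$$\Gamma_1(z^*)=\Gamma_1(z'),\qquad|\Gamma_2(z^*)-\Gamma_2(z)-t|\le\frac{|s|+|t|}3\le\frac\eta3 .$$
By the intermediate value theorem, some such $t$ gives $\Gamma(z^*)=\Gamma(z')$.

Let $\mu^*$ have coordinates $z^*$ on $R$ and equal $\mu$ elsewhere. It is nonnegative. By (5), it has the same total mass and entropy as $\mu$, so $\mu^*\in\nu\mathcal P$. Finally,
$$d(\mu^*,\mu^\circ)^2\le\sum\frac{(\mu_i^*-\lambda_i)^2}{\lambda_i}\le2(s^2+t^2)\le2\eta^2 .$$
Lemma 9 applies, and the tester uses $O(\log^5\nu)$ batches. ∎

*Proof of Proposition 5.* Select the light groups and the groups meeting the interval $[\sqrt{\nu/k}-1,\sqrt{\nu/k}+1]$. There are $O(1)$ of them. Split $R$ into the symbols above and below this interval. For each nonempty part $U$, estimate $\sqrt{\lambda(U)}$ within $\eta$, using (1) and $O(1)$ batches. Require $\sqrt{\mu(U)}$ to be within $\eta$ of the estimate.

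Given a candidate $\mu$, put $\mu_i^*=\lambda_i\,\mu(U)/\lambda(U)$ on each part $U$, and $\mu^*=\mu$ elsewhere. Each part contributes $(\sqrt{\mu(U)}-\sqrt{\lambda(U)})^2\le4\eta^2$ to $d(\mu^*,\mu^\circ)^2$. In particular, $\mu_i^*$ and $\mu_i$ lie on the same side of $\nu/k$ for every $i$. The masses of both parts agree, so $\mu^*/\nu$ and $\mu/\nu$ are distributions at the same distance from $u$. Apply Lemma 9. ∎

### D Convex properties: upper bound

*Proof of Theorem 3.* Take $\eta=1/100$, $\beta=\nu^{1/10}$ and $h=c_0/(\beta\log\nu)$, where $c_0\le\eta/4$ is a small constant. For $r\ge0$, let $B_r=\{i:2^r\le\sqrt{a_i}<2^{r+1}\}$. This set is a union of at most $2^r/\eta$ groups and has at most $2\nu4^{-r}$ symbols. Only $O(\log\nu)$ of these sets are nonempty.

*Selection.* For a nonempty group $I_g\subseteq B_r$, let $k_g=|I_g|$. Let $j_g^+$ count the symbols of $B_r$ in groups of index at least $g+2$, and let $j_g^-$ count those in groups of index at most $g-2$. Call the group *crowded* if $k_g>\beta\sqrt{j_g^\pm+k_g}$ for at least one sign. Select all light groups and all crowded groups.

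To count the crowded groups in $B_r$, fix a parity and a sign. List the groups of that parity that are crowded for that sign, starting from the corresponding end of $B_r$. Their cumulative sizes $t_l$ satisfy $t_l-t_{l-1}>\beta\sqrt{t_l}$, and hence $\sqrt{t_l}-\sqrt{t_{l-1}}>\beta/2$. There are thus at most $8\sqrt{|B_r|}/\beta$ crowded groups in $B_r$. Therefore
$$|\mathcal G|\le C+C\sum_{r\ge0}\min\{2^r,\ \nu^{2/5}2^{-r}\}\le C\nu^{1/5}.$$

*Checks.* For each $r$ and $g$, take the symbols of $R\cap B_r$ with group index at least $g$, and also those with index at most $g$. This gives $O(\nu^{1/3})$ distinct sets $U$. By (1), $O(h^{-2}\log\nu)$ batches estimate every $\sqrt{\lambda(U)}$ within $h$. Require $\sqrt{\mu(U)}$ to be within $h$ of each estimate. When these estimates succeed, a candidate satisfies
$$|\lambda(U)-\mu(U)|\le Ch2^r\sqrt{|U|},\qquad|\lambda_i-\mu_i|\le Ch2^r\quad(i\in B_r). \tag{6}$$

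*Repair.* Fix $r$ and restrict all vectors to $B_r$. Let $S$ index the $j$ largest entries of $\mu^\circ$, and let $I_g$ be the lowest group meeting $S$. Since $2h<\eta$, the set $S$ contains every group of index at least $g+2$.

Suppose that $g'\in\{g,g+1\}$ is an unselected group and that it contributes $s>0$ symbols to $S$. Then $s\le k_{g'}$ and $j\ge j_{g'}^++s$. The function $s\mapsto s/\sqrt{j_{g'}^++s}$ is increasing and the group is not crowded, so $s\le\beta\sqrt j$. Apply the first bound in (6) to the groups of index at least $g+2$, and the second to these two groups. This gives
$$\mu^\circ(S)-\mu(S)\le\kappa\sqrt j,\qquad\kappa=Ch\beta2^r .$$

Let $x$ and $y$ be the decreasing rearrangements of $\mu^\circ$ and $\mu$. We have shown that the first $j$ entries of $x-y$ sum to at most $\kappa\sqrt j$. The same argument from the lower end shows that the last $j$ entries of $y-x$ sum to at most $\kappa\sqrt j$.

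Let $\Pi$ be the convex hull of the permutations of $\mu$ on $B_r$. By duality and the rearrangement inequality,
$$\mathrm{dist}(\mu^\circ,\Pi)\le\max\{\langle w,x-y\rangle:\ w\text{ nonincreasing},\ \|w\|_2\le1\}.$$
Summation by parts bounds the contribution of the positive part $w^+$ by
$$\kappa\sum_jw_j^+\big(\sqrt j-\sqrt{j-1}\big)\le\kappa\sqrt{1+\log|B_r|}.$$
The negative part satisfies the same bound, using the sums from the lower end.

Define $\mu^*$ on each $B_r$ as the Euclidean projection of $\mu^\circ$ onto $\Pi$, and let $\mu^*=\mu$ on the light groups. Then $\mu^*$ is a convex combination of relabelings of $\mu$, so $\mu^*\in\nu\mathcal P$. Since $\mu_i^\circ\ge4^r/2$ on $B_r$, summing over $r$ yields
$$d(\mu^*,\mu^\circ)^2\le C(h\beta)^2\log^2\nu=Cc_0^2\le1/4 .$$
Lemma 9 applies. Steps 1 and 3 use $O(\nu^{1/5}\log^3\nu)$ batches, and Step 2 uses $O(\nu^{1/5}\log^4\nu)$. ∎

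### E Lower bounds

All three constructions have $D$ *cells* of $m$ symbols each, with $D$ large. A symbol in cell $j\in[D]$ has rate $D(D+j+y)$, where its *offset* $y$ satisfies $|y|\le1/4$. The offsets sum to zero. The total rate $\nu\asymp mD^3$ is therefore fixed, and dividing by $\nu$ gives a *cell distribution* on $k=mD$ symbols. Batches in this appendix have this scale $\nu$.

For any $q\in\Delta_k$, define the position of symbol $i$ by $x_i(q)=\nu q_i/D-D$. In a cell distribution this position is $j+y$.

#### E.1 A test for a known alternative

For a polynomial $\psi$, let $\|\psi\|$ be the sum of the absolute values of its nonconstant coefficients.

**Lemma 10.** *Let $p$ be a cell distribution, and let $\psi_1,\dots,\psi_D$ be polynomials of degree at most four with $\sum_j\|\psi_j\|^2\le E$. Call $J:[k]\to[D]$ admissible for $q$ if it assigns $m$ symbols to each cell and $|x_i(q)-J(i)|\le1/2$ for all $i$. Put*
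$$\Psi(q,J)=\sum_i\psi_{J(i)}\big(x_i(q)-J(i)\big).$$
*Suppose that $\Psi(q,J)\le b$ for every $q\in\mathcal P$ and every admissible $J$. Suppose also that $\Psi(p,J)\ge b+160\sqrt{mE}$ when $J$ gives the true cells of $p$. Then $\mathrm{opt}_{\mathcal P}(p)\le C\nu\log\nu$.*

*Proof.* Apply Lemma 8 with $h=1/100$, and set $\hat x_i=a_i/D-D$. On the event of that lemma, $|\hat x_i-x_i|\le1/8$ whenever either number lies in $[0,D+1]$.

Accept immediately unless every $\hat x_i$ is within $3/8$ of some $J(i)\in[D]$ and each cell receives $m$ symbols. On the same event, any $J$ that passes is admissible. A relabeling of $p$ passes with its true cells.

Draw four more batches. The variables $Y_i^{(l)}=N_i^{(l)}/D-D-J(i)$ are independent, with means $x_i-J(i)$ and second moments at most $4$. Replacing each monomial by a product of these variables gives an unbiased estimate of $\Psi$ with variance at most $256mE$. Reject if it exceeds $b+80\sqrt{mE}$. By Chebyshev's inequality, this step errs with probability at most $1/25$. Adding the errors of the pilot and of simulating the batches keeps the total below $1/10$. ∎

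#### E.2 Indistinguishable mixtures

**Lemma 11.** *Let $\gamma=10^{-3}$, and suppose that $\chi^2(Q_{j,1}\|Q_{j,0})\le\gamma$ for $j\in[D]$. For $\theta\in\{0,1\}^D$, put $Q_\theta=\bigotimes_jQ_{j,\theta_j}$.*

*(i) For large $D$, there are nonempty lists $\Theta_0,\Theta_1$ such that $\langle\theta,\theta-\theta'\rangle\ge D/8$ for all $\theta\in\Theta_1$ and $\theta'\in\Theta_0$, and the two uniform mixtures of the $Q_\theta$ are within total variation $1/2$.*

*(ii) If $D$ is a square, the uniform mixture over all $\theta$ with $\sqrt D$ ones is within total variation $1/2$ of $Q_0$.*

*Proof.* (i) Fill each list with $M=\lceil e^{\gamma D}\rceil$ independent uniform vectors. Each inner product in the statement is $\mathrm{Bin}(D,1/4)$. The separation therefore fails with probability at most $M^2e^{-D/32}$, which tends to zero.

Let $\bar Q$ be the average of all $Q_\theta$. The expected $\chi^2$-divergence of either mixture from $\bar Q$ is at most
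$$\frac1M\prod_j\Big(1+\sum_x\frac{(Q_{j,1}(x)-Q_{j,0}(x))^2}{2(Q_{j,1}(x)+Q_{j,0}(x))}\Big)\le e^{-\gamma D/2}.$$
By Markov's inequality, some pair of lists has both properties.

(ii) For independent $\theta,\theta'$ with $\sqrt D$ ones, the overlap $\langle\theta,\theta'\rangle$ is hypergeometric. The expectation of a convex function of it is at most that for the corresponding binomial variable [7, Thm. 4]. Hence
$$1+\chi^2\le\mathbb E(1+\gamma)^{\langle\theta,\theta'\rangle}\le(1+\gamma/\sqrt D)^{\sqrt D}\le e^\gamma.\qquad∎$$

We apply this lemma to the counts from $\mathrm{Poi}(T\nu)$ draws. A tester using at most $T\nu/10$ samples would separate a mixture of nulls from a mixture of alternatives by more than $3/4$, as in (2). Thus, if Lemma 10 applies to every alternative in the mixture,
$$N_{\mathcal P}(n)>T\nu/10\qquad\text{for all }n\ge C\nu\log\nu. \tag{7}$$
Given $n$, we take the largest even square $D$ that satisfies this condition. In each construction $\nu$ has the order of a fixed power of $D$, so $\nu\asymp n/\log n$ and $k\le n$.

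#### E.3 Convex properties

*Proof of Theorem 2.* Let $m$ be a multiple of four, and split each cell into blocks of four symbols. Set
$$v^0=(-1,0,0,1),\qquad v^1=(-1,-1,1,1)/\sqrt2 .$$
Both vectors have power sums $0,2,0$ in degrees $1,2,3$. Their fourth power sums are $2$ and $1$, respectively. Let $p^\theta$ be the cell distribution in which every block of cell $j$ has offsets $\sigma v^{\theta_j}$, where $\sigma\le1/4$.

*Information in one cell.* Permute each block independently and uniformly. Let $Q_{j,\theta_j}$ be the resulting law of the counts in cell $j$ under $\mathrm{Poi}(T\nu)$ draws. We claim that, if $T\sigma^2\le1$,
$$\chi^2(Q_{j,1}\|Q_{j,0})\le\exp(Cm\sigma^8T^4)-1. \tag{8}$$

Put $a=D(D+j)$, $\varepsilon=D\sigma/a$ and $\tau=Ta\varepsilon^2\le T\sigma^2$. Relative to $\mathrm{Poi}(Ta)^{\otimes4}$, a block with offsets $\sigma v$ has density $L_v=\prod_{l=1}^4(1+\varepsilon v_l)^{N_l}$. By Jensen's inequality, its average over the permutations of $v^0$ is at least $\rho^{-\sum_lN_l}$, where $\rho=(1-\varepsilon^2)^{-1/4}\le1+\varepsilon^2$. The Poisson generating function gives
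$$\mathbb E\big[L_vL_{v'}\,\rho^{\sum_lN_l}\big]=\exp\big(4Ta(\rho-1)+\rho\tau\langle v,v'\rangle\big).$$
Let $V^0,V^1$ be uniform permutations of $v^0,v^1$. Expanding the exponential bounds the $\chi^2$-divergence of one block by
$$e^{4\tau}\sum_{r\ge0}\frac{(\rho\tau)^r}{r!}\,\big\|\mathbb E(V^1)^{\otimes r}-\mathbb E(V^0)^{\otimes r}\big\|_2^2 .$$
The entries of these tensors are symmetric polynomials of degree $r$, so the terms with $r\le3$ vanish. Each remaining squared norm is at most $4\cdot2^r$. The block divergence is thus at most $C\tau^4$. Taking the product over blocks proves (8).

*Part (a).* Take $\sigma=D^{-1/3}$, $m=4\lceil C_1D^{5/3}\rceil$ and $T=c_1D^{1/4}$. Here $C_1$ is a large constant, and $c_1$ is then chosen small enough to make (8) at most $\gamma$. Obtain $\Theta_0,\Theta_1$ from Lemma 11(i). Let $\mathcal P$ be the convex hull of all relabelings of $p^{\theta'}$ with $\theta'\in\Theta_0$.

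Define the convex function
$$\omega(y)=\begin{cases}6\sigma^2y^2-y^4,&|y|\le\sigma,\\ 8\sigma^3|y|-3\sigma^4,&|y|>\sigma.\end{cases}$$
The quartic is concave on either side of $[-\sigma,\sigma]$, where $\omega$ follows its tangent lines. Hence $\omega(y)\ge6\sigma^2y^2-y^4$ everywhere.

Fix $\theta\in\Theta_1$. Put $\phi(x)=\sum_j\theta_j\,\omega(x-j)$ and $\Phi(q)=\sum_i\phi(x_i(q))$. The functional $\Phi$ is convex and symmetric. On $\mathcal P$ it is therefore at most $b=\max_{\theta'\in\Theta_0}\Phi(p^{\theta'})$.

For $|y|\le1/2$ and $l\ne j$, the function $y\mapsto\omega(j+y-l)$ is affine. Comparing power sums in each block gives, for every $\theta'\in\Theta_0$,
$$\Phi(p^\theta)-\Phi(p^{\theta'})=\frac m4\sigma^4\langle\theta,\theta-\theta'\rangle\ge\frac{m\sigma^4D}{32}.$$
Let $\psi_j$ be the polynomial given on $|y|\le1/2$ by
$$\psi_j(y)=\theta_j(6\sigma^2y^2-y^4)+\sum_{l\ne j}\theta_l\,\omega(j+y-l).$$
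Then $\psi_j(y)\le\phi(j+y)$ on this interval, with equality for $|y|\le\sigma$. Also $\|\psi_j\|\le1+6\sigma^2+8\sigma^3D\le10$.

Lemma 10 applies with $E=100D$, because $m\sigma^4D/32\ge1600\sqrt{mD}$ for large $C_1$. Finally, $\nu\asymp D^{14/3}$ and $T\asymp\nu^{3/56}$. Equation (7) proves (a).

*Part (b).* Take $\sigma=D^{-5/8}$, $m=4\lceil C_1D^{9/2}\rceil$ and $T=c_1D^{1/8}$, with the constants chosen in the same order. Again (8) is at most $\gamma$. Define
$$\phi(x)=5\sigma^2x^2+\sum_{j=1}^D\big(\sigma^2(x-j)^2-(x-j)^4\big)_+ .$$
The summands have disjoint supports $[j-\sigma,j+\sigma]$. Inside its support, each has second derivative at least $-10\sigma^2$, and its first derivative jumps upward at both endpoints. Thus $\phi$ is convex.

Let $f(t)=\phi(\nu t/D-D)$ and $b=\sum_if(p_i^0)$, where $p^0$ corresponds to $\theta=0$. Then $p^0$ belongs to $\mathcal P=\{q:\sum_if(q_i)\le b\}$. For $\theta$ with $\sqrt D$ ones, put
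$$\psi_j(y)=5\sigma^2(j+y)^2+\theta_j(\sigma^2y^2-y^4)\le\phi(j+y).$$
The first term has the same sum over a block of either type. The expression $\sigma^2y^2-y^4$ vanishes at every offset of type $0$, and it sums to $\sigma^4$ over a block of type $1$. Therefore, for the true cells $J$,
$$\Psi(p^\theta,J)=b+\frac m4\sigma^4\sqrt D,\qquad\sum_j\|\psi_j\|^2\le C\big(\sigma^4D^3+\sqrt D\big)\le C\sqrt D .$$
Since $m\sigma^8\sqrt D\ge4C_1$, Lemma 10 applies for large $C_1$. Now $\nu\asymp D^{15/2}$ and $T\asymp\nu^{1/60}$. Lemma 11(ii) and (7) prove (b). ∎

#### E.4 Arbitrary symmetric properties

*Proof of the lower bound in Theorem 4.* Take $m=1$ and $\sigma=2560/\sqrt D$. For $\theta\in\{0,1\}^{D/2}$, let $p^\theta$ have offset $\sigma\theta_j$ in cell $2j-1$ and offset $-\sigma\theta_j$ in cell $2j$.

Under $\mathrm{Poi}(T\nu)$ draws, changing $\theta_j$ from $0$ to $1$ gives $\chi^2$-divergence at most $e^{2T\sigma^2}-1$ on this pair of cells. This is at most $\gamma$ for $T=cD$. Apply Lemma 11(i) in dimension $D/2$, and let $\mathcal P$ consist of all relabelings of $p^{\theta'}$ with $\theta'\in\Theta_0$.

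For $\theta\in\Theta_1$, take $\psi_{2j-1}(y)=\theta_jy$ and $\psi_{2j}=0$, so that $E=D$ is allowed. The only admissible assignment for a member of $\mathcal P$ is its true assignment to cells. The gap in Lemma 10 is thus
$$\min_{\theta'\in\Theta_0}\sigma\langle\theta,\theta-\theta'\rangle\ge\sigma D/16=160\sqrt D .$$
Since $\nu\asymp D^3$, equation (7) completes the proof. ∎
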